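# The exact spectral threshold in weighted directed networks, and informative eigenvectors that localize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the Master Theorem of Coste and Stephan on weighted, inhomogeneous directed Erdős–Rényi graphs of bounded mean degree. For profiles bounded above and below, we prove that the radius of the bulk is exactly $\min_{0<p\le2}\rho(K_p)^{1/p}$, where $K_p$ is the matrix of $p$-th absolute moments. This gives an Alon–Boppana bound for directed block models. The radius can be strictly smaller than the Kesten–Stigum one. In between, outlier eigenvectors carry the signal and yet localize on $n^{o(1)}$ vertices, and we find the exact exponents of their overlap and of the eigenvalue fluctuations. Above the Kesten–Stigum radius the fluctuations are Gaussian. We need no assumption on the rank or the eigenvectors of the expected matrix.

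## 1 Introduction

Spectral clustering of a directed network reads the signal in the few eigenvalues that stand apart from the others. Known results give sufficient conditions for such eigenvalues to exist. Our aim is to find where the bulk really ends and what an outlier looks like near it. The answer is not the usual one: *with uneven weights, an eigenvector may put almost all its mass on a tiny set of vertices and still reveal the communities*.

**Definition 1.** Let $P,W$ be real $n\times n$ matrices, with $0\le P_{x,y}\le1$. Each directed edge $(x,y)\in[n]^2$ is drawn independently with probability $P_{x,y}$. We set $A_{x,y}=W_{x,y}$ if it is drawn and $A_{x,y}=0$ otherwise. We write $Q=\mathbf E[A]$ and $K=\mathbf E[A\odot A]$.

**Outliers in sparse directed networks: overview and related work.** Coste and Stephan (2021), building on Bordenave et al. (2020) and Stephan and Massoulié (2020), take $P_{x,y}=O(1/n)$ and $W$ bounded. They require $Q$ to have bounded rank, real separated eigenvalues and delocalized eigenvectors. Their Master Theorem matches the spectra of $A$ and $Q$ outside the radius $\max(\sqrt{\Vert K\Vert},\Vert W\Vert_\infty)$ and computes the eigenvector overlaps. They conjecture Gaussian eigenvalue fluctuations. For diverging degrees, see Han (2024) and Hachem and Louvaris (2025). Hazra and Passuello (2026) obtain Gaussian fluctuations when the degrees exceed a power of $\log n$.

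Lower bounds on the bulk are recent. Coste (2021, §4) lists them as conjectural for this model. Coste and Zhu (2026) settle the homogeneous unweighted case, through the limiting law of Sah et al. (2025). Bordenave and Zhu (2026) treat the random walk on the directed configuration model by high traces, and McKenzie (2026) treats non-backtracking matrices. None of these covers Definition 1.

Several ideas are borrowed.

- The reversed characteristic polynomial is the tool of Bordenave et al. (2022) and Coste (2021). The latter also suggests that a lower bound should follow from a failure of analytic continuation.
- Locating the edge by the instability of a cavity recursion is the principle in Metz et al. (2019) and Coste and Zhu (2026). Outliers due to short cycles were predicted by Neri and Metz (2020).
- On trees, fractional-moment thresholds and the tail exponent $\alpha$ used below are classical (Guivarc'h, 1990; Biggins, 1992; Derrida et al., 1993).

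**Contributions.** We determine the edge of the bulk for inhomogeneous weighted profiles, with no limiting law and no least singular value estimate. We give exact exponents in the localized regime. Along the way we describe all the outliers under boundedness alone, and we prove the Gaussian conjecture for the outliers of the Master Theorem.

**Notations.** For a vector or a matrix, $|\cdot|_p$ is the entrywise $p$-norm, and $|u|=|u|_2$. The spectral radius is $\rho$, the entrywise product is $\odot$, and $\langle u,v\rangle=u^*v$. The weight $w(\gamma)$ of a path or cycle is the product of the weights of its edges, and $|\gamma|$ is its length. Cycles are directed and simple, loops included. The symbols $O_{\mathbf P},o_{\mathbf P}$ have their usual meaning, and whp means with probability tending to 1. Constants $c,C$ never depend on $n$.

## 2 The sharp Master Theorem

We use two hypotheses. The second one serves only for lower bounds.

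- **(H1)** $P_{x,y}\le d/n$ and $|W_{x,y}|\le L$.
- **(H2)** $P_{x,y}\ge c/n$, $|W_{x,y}|\ge c$ and $\rho(P)\ge1+c$.

**Definition 2.** Set $(K_p)_{x,y}=P_{x,y}|W_{x,y}|^p$, so that $K=K_2$, and
$$\vartheta_p=\rho(K_p)^{1/p},\qquad \vartheta=\inf_{0<p\le2}\vartheta_p .$$
The **cycle roots** are the solutions of $\zeta^{|\gamma|}=w(\gamma)$, where $\gamma$ runs over the cycles of the graph.

**Theorem 3 (eigenvalues).** Assume (H1).

**1)** Fix $p\in(0,2]$ and $r>\limsup\vartheta_p$. Let $\Sigma$ be the multiset of cycle roots, together with the eigenvalues of $Q$ if $p>1$. Then $A$ has $O_{\mathbf P}(1)$ eigenvalues of modulus above $r$. For every continuous $h$ that vanishes on $\{|\zeta|\le r\}$ and has a finite limit at infinity,
$$\sum_{i=1}^nh(\lambda_i(A))-\sum_{\zeta\in\Sigma}h(\zeta)=o_{\mathbf P}(1).$$

**2)** Assume also (H2), and fix $\delta>0$ and $\theta\in\mathbb R$. Only $O_{\mathbf P}(1)$ eigenvalues of $A$ have modulus above $\vartheta+\delta$. The number of eigenvalues within distance $\delta$ of $\vartheta e^{i\theta}$ tends to infinity in probability.

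For eigenvectors, fix $p\in(1,2]$, $r>\limsup\vartheta_p$ and $\delta>0$. Let $\mu$ be an algebraically simple eigenvalue of $Q$, possibly complex, with $|\mu|\ge r+\delta$ and no other eigenvalue of $Q$ within distance $\delta$. Choose $\varphi,\psi$ with
$$Q\varphi=\mu\varphi,\qquad \psi^\top Q=\mu\psi^\top,\qquad |\varphi|=1,\qquad\psi^\top\varphi=1 .$$
Let $\mathcal N$ be the event that no cycle root lies within distance $\delta$ of $\mu$. A statement *on* $\mathcal N$ concerns only the outcomes in $\mathcal N$.

**Theorem 4 (eigenvectors and fluctuations).** Assume (H1). The following holds on $\mathcal N$.

**1)** Whp, $A$ has exactly one eigenvalue $\lambda$ within distance $\delta/2$ of $\mu$, with an eigenvector $u$ such that $\langle\varphi,u\rangle=1$ and $|u|_p\le Cn^{1/p-1/2}$. For deterministic unit vectors $g$,
$$|\lambda-\mu|+|\langle g,u-\varphi\rangle|=O_{\mathbf P}(n^{1/p-1}).$$
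Let $u^\tau$ be $u$ with its entries of modulus above $\tau/\sqrt n$ set to zero. For a large constant $\tau$, whp $|\langle\varphi,u^\tau\rangle|/|u^\tau|\ge1/(2\tau)$.

**2) Gaussian regime.** If $p=2$, then
$$|u|^2=\mathbf 1^\top(I-|\mu|^{-2}K)^{-1}(\varphi\odot\bar\varphi)+o_{\mathbf P}(1).$$
Moreover $\sqrt n(\lambda-\mu)=Z_n+o_{\mathbf P}(1)$, where $Z_n$ is at Prokhorov distance $o(1)$ from the centered complex Gaussian $Z$ with
$$\mathbf E|Z|^2=n\sum_{t\ge1}\frac{(\psi\odot\bar\psi)^\top K^t(\varphi\odot\bar\varphi)}{|\mu|^{2t-2}},\qquad \mathbf EZ^2=n\sum_{t\ge1}\frac{(\psi\odot\psi)^\top K^t(\varphi\odot\varphi)}{\mu^{2t-2}} .$$

**3) Localized regime.** Assume (H2) and $|\mu|^2\le\rho(K)$. Let $\alpha\in(p,2]$ be the unique solution of $\rho(K_\alpha)=|\mu|^\alpha$. Then
$$|\lambda-\mu|=n^{\frac1\alpha-1+o_{\mathbf P}(1)},\qquad \frac{|\langle\varphi,u\rangle|}{|u|}=n^{\frac12-\frac1\alpha+o_{\mathbf P}(1)},\qquad\frac{|u|_\infty}{|u|}=n^{o_{\mathbf P}(1)} .$$
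No other deterministic centering of $\lambda$ gives a smaller exponent. If $\limsup\alpha<2$, then for every $\varepsilon>0$ the $n^\varepsilon$ largest entries carry a fraction $1-o_{\mathbf P}(1)$ of $|u|^2$.

Left eigenvectors are covered by transposition.

**Remark 5 (comparison with the Master Theorem).** We have $\vartheta\le\vartheta_2\le\sqrt{\Vert K\Vert}$, and cycle roots have modulus at most $\Vert W\Vert_\infty$. So at a fixed distance above the Coste–Stephan threshold, $\mathcal N$ is the sure event for small $\delta$. The case $p=2$ then gives their statement, and the limit of $|u|^2$ is $\mu^2$ times their eigendefect. Their rank, diagonalizability and delocalization hypotheses are not needed, and Theorem 3 requires no separation.

## 3 Directed block models

**Without weights.** Let $W\equiv1$ and $P_{x,y}=F_{\sigma(x),\sigma(y)}/n$, where $F$ is a fixed matrix with positive entries and the block proportions converge to $\pi$. Let $\nu_i$ be the eigenvalues of $F\operatorname{diag}(\pi)$, with Perron eigenvalue $\nu_1>1$. Let $r_0$ of them satisfy $|\nu_i|^2>\nu_1$. Here $\vartheta\to\sqrt{\nu_1}$ and cycle roots have modulus 1. With eigenvalues ordered by decreasing modulus, Theorem 3 gives
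$$|\lambda_{r_0+k}(A)|\to\sqrt{\nu_1}\quad\text{in probability, for each fixed }k\ge1 .$$

**With a few heavy weights.** Take two equal blocks $\sigma=\pm1$ and $P_{x,y}=(5+4\sigma(x)\sigma(y))/n$. In each block, let one vertex in $2500$ give weight $100$ to its incoming edges, all other weights being 1. Then $\rho(K_p)=(2499+100^p)/500$, and $Q\sigma=\mu\sigma$ with $\mu=2599/625$. Thus
$$\vartheta_{3/2}\approx3.66\;<\;\mu\approx4.16\;<\;\vartheta_2\approx5.00,$$
while the Coste–Stephan threshold is $100$. Since $\mu$ is not a rational power of $100$, estimate (9) below shows that $\mathbf P(\mathcal N)\to1$ as $\delta\to0$, uniformly in $n$. So $\mu$ produces an outlier in the localized regime, with $\alpha\approx1.80$. Its unit eigenvector is asymptotically orthogonal to $\sigma$, but correlates with $\sigma$ once its large entries are removed.

## 4 Conclusion and future prospects

Under (H1) and (H2), $\vartheta$ is the exact boundary between the outliers and the bulk. Three questions remain open here. We have the exponent in the localized regime but not the limit law, which we expect to be stable for non-lattice weights. We find unboundedly many eigenvalues near each point of the edge, whereas Coste and Zhu (2026) find a positive proportion in their special case. Finally, our lower bounds do not allow vanishing entries in $P$ or $W$.

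## References

- B. von Bahr, C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- J. Bergh, J. Löfström (1976). *Interpolation Spaces*. Springer.
- J. D. Biggins (1992). Uniform convergence of martingales in the branching random walk. *Ann. Probab.* 20.
- C. Bordenave, D. Chafaï, D. García-Zelada (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields* 182.
- C. Bordenave, S. Coste, R. R. Nadakuditi (2020). Detection thresholds in very sparse matrix completion. arXiv:2005.06062.
- C. Bordenave, Y. Zhu (2026). A second eigenvalue lower bound for the directed configuration model. arXiv:2611.07104.
- S. Coste (2021). Sparse matrices: convergence of the characteristic polynomial seen from infinity. arXiv:2106.00593.
- S. Coste, L. Stephan (2021). A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.
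- S. Coste, Y. Zhu (2026). The spectral edge of sparse directed Erdős–Rényi graphs. arXiv:2609.18369.
- B. Derrida, M. R. Evans, E. R. Speer (1993). Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156.
- C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Y. Guivarc'h (1990). Sur une extension de la notion de loi semi-stable. *Ann. IHP Probab. Statist.* 26.
- W. Hachem, M. Louvaris (2025). On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile. arXiv:2501.03657.
- Y. Han (2024). Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes. arXiv:2407.21543.
- R. S. Hazra, G. Passuello (2026). Spectrum of directed inhomogeneous random graphs. arXiv:2607.08696.
- Yu. Ingster, I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
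- T. McKenzie (2026). An Alon–Boppana bound for the non-backtracking operator. arXiv:2609.17529.
- F. L. Metz, I. Neri, T. Rogers (2019). Spectral theory of sparse non-Hermitian random matrices. arXiv:1811.10416.
- I. Neri, F. L. Metz (2020). Linear stability analysis for large dynamical systems on directed random graphs. arXiv:1908.07092.
- A. Sah, J. Sahasrabudhe, M. Sawhney (2025). The limiting spectral law for sparse iid matrices. *Forum Math. Pi*.
- L. Stephan, L. Massoulié (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

## A Overview of the proof, and a toolbox

Write
$$f(z)=\det(I-zA),\qquad G(z)=(I-zA)^{-1},$$
and $f_0,G_0$ for the same objects built on $Q$. Appendix B bounds $f$ and $G$ by revealing the rows of $A$ in a fixed number of batches. Appendix C deduces the outliers. Both lower bounds (Appendices D and E) come from modifying the graph in a way that keeps its law almost unchanged but moves a spectral quantity.

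All claims are in probability, so we freely pass to subsequences along which bounded deterministic parameters converge. We write $\Vert F\Vert_R$ for the supremum of the norm of $F(z)$ over $|z|\le R$. The norm is $|\cdot|_p$ unless stated otherwise.

### A.1 Holomorphic functions

Let $\mathscr H(R,M)$ be the set of holomorphic functions on $\{|z|<R\}$ that are bounded by $M$ and equal 1 at 0. It is compact by Montel's theorem and does not contain 0. Hurwitz's theorem gives the following, uniformly over $\mathscr H(R,M)$ and inside any smaller disc.

- **(F1)** The number of zeros is bounded.
- **(F2)** The modulus is bounded below at any fixed distance from the zeros. Hence any fixed annulus contains a concentric circle on which it is bounded below.
- **(F3)** The sum of a compactly supported continuous function over the zeros depends on the holomorphic function in a uniformly continuous way.

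We say that $X_{n,\ell}$ is *tight uniformly in* $\ell$ if $\lim_{M\to\infty}\sup_\ell\limsup_n\mathbf P(X_{n,\ell}>M)=0$. The *double limit* is $n\to\infty$ followed by $\ell\to\infty$, in probability.

**Lemma 6 (truncation).** Let $R<R'$. Let $V=\sum_tz^tV_t$ be a random rational function with values in a normed space, and $\chi$ a random polynomial such that $\chi V$ is a polynomial. Suppose that $\Vert\chi\Vert_{R'}$, $\Vert\chi V\Vert_{R'}$ and $\sum_{t\le\ell}R'^t|V_t|$ are tight uniformly in $\ell$. Then $\Vert\chi\,(V-\sum_{t\le\ell}z^tV_t)\Vert_R\to0$ in the double limit.

*Proof.* This polynomial vanishes to order $\ell$ at 0, so Schwarz's lemma gains a factor $(R/R')^\ell$. ∎

**Lemma 7 (flat matrices).** If $|M|_\infty=O(1/n)$, then $\det(I-zM)$ and the entries of $n\det(I-zM)[(I-zM)^{-1}-I]$ are bounded on compact sets, uniformly in $n$.

*Proof.* By Hadamard's inequality, the $k$-th coefficient of the determinant is at most $C^kk^{k/2}/k!$. Apply this also to the flat matrix $M'=M+nMe_ye_x^\top M$. With $H=(I-zM)^{-1}$,
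$$\det(I-zM')=\det(I-zM)\big(1-zn(MHM)_{x,y}\big),\qquad H-I=zM+z^2MHM .$$
The second claim follows. ∎

Lemma 7, (F2) and Cauchy's formula on $|z|=r^{-p}$ give, for $r>\limsup\vartheta_p$ and large $n$,
$$(K_p^t)_{x,y}\le Cr^{pt}/n\qquad\text{for all }t\ge1. \tag{1}$$

### A.2 Local approximation by trees

Let $T_x$ be the tree with root label $x$ in which a vertex labelled $y$ has independent $\mathrm{Poi}(P_{y,y'})$ numbers of children labelled $y'$. We use the following standard facts for fixed $t$ (see Coste and Stephan, 2021, Appendix C).

The forward $t$-neighbourhoods of two distinct vertices can be coupled with independent trees, with uniformly vanishing error. Their numbers of edges have bounded moments of all orders. Suppose $F_x$ depends on the labelled neighbourhood of $x$ and is bounded by a fixed polynomial in its number of edges. Chebyshev's inequality then gives
$$\frac1n\sum_xF_x=\frac1n\sum_x\mathbf EF_x(T_x)+o_{\mathbf P}(1). \tag{2}$$
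The same holds for backward neighbourhoods. Also, whp all degrees are at most $\log n$ and the cycles of length at most $t$ are vertex-disjoint.

### A.3 Two inequalities

For $1\le p\le2$ we have $|a+y|^p+|a-y|^p\le2|a|^p+2|y|^p$. If $Y$ is centered, Jensen's inequality then gives $\mathbf E|a+Y|^p\le|a|^p+2\mathbf E|Y|^p$, as in von Bahr and Esseen (1965). By induction on the variables, for independent centered $Y_i$,
$$\mathbf E\Big|\sum_Ja_J\prod_{i\in J}Y_i\Big|^p\le\sum_J2^{|J|}|a_J|^p\prod_{i\in J}\mathbf E|Y_i|^p. \tag{3}$$

Next, let $\xi_i$ be independent Bernoulli variables with parameters $p_i\le1/2$, and let $c_i\in\mathbb C$ and $t>0$. The inequality of Esseen (1968), applied to the real or the imaginary part, gives an absolute constant $C_0$ such that
$$\sup_{a\in\mathbb C}\mathbf P\Big(\Big|\sum_ic_i\xi_i-a\Big|\le t\Big)\le C_0\Big(\sum_ip_i\min(1,|c_i|^2/t^2)\Big)^{-1/2}. \tag{4}$$

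### A.4 Tilted walks and invisible modifications

Assume (H2) in this subsection. The function $q\mapsto\log\rho(K_q)$ is uniformly Lipschitz on $[0,2]$, and convex by Hölder's inequality. The Perron vector $h$ of $K_q$ has comparable entries. So the *$q$-tilted walk*, with kernel
$$\pi_q(x,y)=\frac{(K_q)_{x,y}\,h(y)}{\rho(K_q)\,h(x)},$$
has all its transition probabilities in $[c/n,C/n]$. By first-order perturbation of the Perron eigenvalue, the stationary mean of $\log|W|$ over a step is $\partial_q\log\rho(K_q)$. Doeblin's condition gives a bounded solution of the Poisson equation. The centered log-weight is therefore a martingale with bounded increments plus a bounded term. Doob's inequality yields, from any starting point,
$$\mathbf E\max_{j\le s}\big|\log|w(x_0,\dots,x_j)|-j\,\partial_q\log\rho(K_q)\big|\le C\sqrt s. \tag{5}$$

Now draw a parameter $\mathsf h$, and then independent edges $e$ with probabilities $P^{\mathsf h}_e$. Let $\mathsf h'$ be an independent copy of $\mathsf h$. The likelihood ratio with respect to our model has second moment
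$$\mathbf E\prod_e\Big(1+\frac{(P_e^{\mathsf h}-P_e)(P_e^{\mathsf h'}-P_e)}{P_e(1-P_e)}\Big), \tag{6}$$
by the usual computation for mixtures (Ingster and Suslina, 2003). If (6) tends to 1, the two laws are at total variation distance $o(1)$, and we call the modification *invisible*.

Suppose for instance that $P_e^{\mathsf h}\le C/n$, and that only the rows and columns of a random set $T$ are modified, where $|T|\le C$ and $\mathbf P(x\in T)\le C/n$. The product in (6) is then bounded, and equals $1+O(1/n)$ when $T\cap T'=\varnothing$. Such a modification is invisible.

## B The resolvent outside the bulk

Let $D_S$ be the coordinate projection on $S\subset[n]$.

**Lemma 8 (one batch of rows).** Let $1<p\le2$. Let $E$ have independent centered entries with $\mathbf E|E_{x,y}|^p\le\kappa/n$, and vanish outside the rows in $S$. Put $c_*=(4\kappa)^{-1/p}$. If $M$ is deterministic and $|MD_S|_p\le c_*n^{1/p}/2$, then for all vectors $a,b$,
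$$\mathbf E|\det(I-ME)|^p\le2,\qquad \mathbf E\big|\det(I-ME)\,a^\top E(I-ME)^{-1}b\big|^p\le\frac Cn|a|_p^p|b|_p^p .$$

*Proof.* The multilinear map $(v_1,\dots,v_k)\mapsto v_1\wedge\dots\wedge v_k$ has norm at most 1 for the $\ell^1$ norms, by expansion. The same holds for the $\ell^2$ norms, by Hadamard's inequality. Multilinear Riesz–Thorin interpolation (Bergh and Löfström, 1976, Theorem 4.4.1) extends this to $\ell^p$:
$$\sum_{|J|=|J'|}|\det M_{J,J'}|^p\le\prod_{i\in J'}|Me_i|_p^p\qquad\text{for each }J'.$$
By Cauchy–Binet, $\det(I-ME)=\sum(-1)^{|J|}\det M_{J,J'}\det E_{J',J}$, summed over $J'\subset S$ and $|J|=|J'|$. Each pair of sets of size $k$ contributes $k!$ monomials, and all these monomials are distinct. By (3),
$$\mathbf E|\det(I-ME)|^p\le\sum_k\Big(\frac{2\kappa}n\Big)^kk!\,\frac{|MD_S|_p^{pk}}{k!}\le2,$$
and this only requires $|MD_S|_p\le c_*n^{1/p}$.

The bound thus also applies to $M+sba^\top$ with $s=c_*n^{1/p}/(2|a|_p|b|_p)$. The two determinants differ by $s\det(I-ME)\,a^\top E(I-ME)^{-1}b$, which gives the second bound. ∎

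**Proposition 9.** Assume (H1). Let $0<p\le2$, $r>\limsup\vartheta_p$ and $R<1/r$. Then
$$\Vert f\Vert_R=O_{\mathbf P}(1),\qquad\sum_{x,y}\Vert fG_{x,y}\Vert_R^p=O_{\mathbf P}(n). \tag{7}$$
If $p>1$, then uniformly over deterministic rectangular matrices $X,Y$,
$$\Vert f_0f\,X(G-G_0)Y\Vert_R=O_{\mathbf P}\big(n^{-1/p}|X|_p|Y|_p\big). \tag{8}$$

*Proof for $p\le1$.* Expand the determinant and the cofactors over disjoint cycles. With $B=\prod_{\text{cycles}}(1+R^{|\gamma|}|w(\gamma)|)$,
$$\Vert f\Vert_R\le B,\qquad\Vert fG_{x,y}\Vert_R\le B\sum_{\text{simple paths }\gamma:x\to y}R^{|\gamma|}|w(\gamma)| .$$
Since $\log(1+t)\le t^p/p$, (1) gives $\mathbf E\log B\le C$. By subadditivity of $t^p$ and (1), the $p$-th powers of the path sums have total expectation $O(n)$.

*Proof for $p>1$.* Split $[n]$ into a fixed number $m$ of blocks of size at most $2n/m$. Let $A_j$ have the rows of $A$ in the first $j$ blocks and those of $Q$ elsewhere. Define $f_j,G_j$ from $A_j$.

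**Fixed powers.** Choose $r_1\in(\limsup\vartheta_p,r)$. We claim that for fixed $t$ and deterministic $S$,
$$n^{-1/p}|A_j^tD_S|_p\le C(|S|/n)^{1/p}r_1^t+o_{\mathbf P}(1),$$
with $C$ independent of $t,j,m$. Write $A_j=DA+(I-D)Q$, where $D$ is a coordinate projection, and expand the power. Whp, every term containing $Q$ has entries at most $(C\log n)^t/n$. Its norm is $o(n^{1/p})$ because $p>1$. The remaining term is dominated entrywise by the $t$-th power of $(|A_{x,y}|)$. By (2) for backward neighbourhoods, each column $y$ contributes on average $\sum_x(K_p^t)_{x,y}\le Cr_1^{pt}$ to the $p$-th power of the norm. This proves the claim.

Summing a geometric series, we can fix $m$ such that, for each block $S$ and each fixed $\ell$,
$$\sum_{t\le\ell}r^{-t-1}n^{-1/p}|A_j^tD_S|_p\le c_*/4+o_{\mathbf P}(1),$$
where $c_*$ corresponds to $\kappa=2dL^p$.

**Induction.** We show that, for all $R<1/r$, $\Vert f_j\Vert_R$ is tight and (8) holds for $f_j,G_j$. The case $j=0$ is Lemma 7. Assume the case $j$, let $S$ be the next block, and take $R<R_1<R_2<R_3<1/r$.

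By (F2), there is a radius $s\in[R_1,R_2]$, depending only on $A_j$, such that $1/|f_0f_j|=O_{\mathbf P}(1)$ uniformly on $|z|=s$. Use Lemma 7 and the induction hypothesis, with one of the two matrices equal to $I$. On this circle we get
$$|XG_j|_p=O_{\mathbf P}(|X|_p),\qquad|G_jY|_p=O_{\mathbf P}(|Y|_p).$$
With $X=Y=I$, the induction hypothesis lets us apply Lemma 6 to $V=n^{-1/p}G_j$, $\chi=f_0f_j$ and the radii $R_2<R_3$. By the choice of $m$, whp
$$\sup_{|z|=s}|zG_jD_S|_p\le c_*n^{1/p}/2 .$$

Condition on such an $A_j$. Lemma 8 applies to $E=A_{j+1}-A_j$ and $M=zG_j$ at each point of the circle. With $\Delta=\det(I-ME)$, we have $f_{j+1}=f_j\Delta$ and
$$f_0f_{j+1}X(G_{j+1}-G_0)Y=\Delta\,f_0f_jX(G_j-G_0)Y+zf_0f_j\,\Delta\,XG_jE(I-ME)^{-1}G_jY .$$
Sum the second bound of Lemma 8 over the rows of $XG_j$ and the columns of $G_jY$. The conditional $L^p$ norm of the displayed matrix is then $O_{\mathbf P}(n^{-1/p}|X|_p|Y|_p)$, and that of $f_{j+1}$ is $O_{\mathbf P}(1)$, uniformly on the circle. Both are polynomials in $z$. Cauchy's formula and Markov's inequality complete the induction.

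Finally, (8) with $X=Y=I$ gives $|fG|_p^p=O_{\mathbf P}(n)$ on a circle of radius in $[R_1,R_2]$ where $f_0$ is bounded below. Cauchy's formula, applied to each entry, gives (7). ∎

## C The outliers

### C.1 Proof of Theorem 3, part 1

Take $r_0\in(\limsup\vartheta_p,r)$ and $R\in(1/r,1/r_0)$. For a cycle, set $b(\gamma)=|w(\gamma)|/r_0^{|\gamma|}$. Call it *heavy* if $b(\gamma)>1$ and *light* otherwise. By (1) with a smaller radius,
$$\mathbf E\sum_{|\gamma|=k}b(\gamma)^p\le r_0^{-pk}\operatorname{tr}K_p^k\le Ce^{-ck}. \tag{9}$$
So in the double limit there is no heavy cycle longer than $\ell$. Define
$$g_\ell(z)=\prod_{|\gamma|\le\ell}\big(1-w(\gamma)z^{|\gamma|}\big)\times\Big[f_0(z)\exp\sum_{k\le\ell}\frac{z^k\operatorname{tr}Q^k}k\Big],$$
omitting the bracket when $p\le1$. The bracket is $1+O(z^{\ell+1})$. Short cycles are whp disjoint, so the cycle expansion of the determinant gives $f-g_\ell=O(z^{\ell+1})$.

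We claim that $\Vert g_\ell\Vert_R$ is tight uniformly in $\ell$. For $p\le1$ it is at most the variable $B$ of Appendix B. For $p>1$, let $Y_k$ be the total weight of the light $k$-cycles. Use $|1-v|\le\exp(-\operatorname{Re}v+|v|^2/2)$ for light cycles and $|1-v|\le e^{|v|}$ for heavy ones. On $|z|\le R$,
$$\log|g_\ell/f_0|\le\sum_\gamma b(\gamma)^p+\sum_{k\le\ell}R^k\Big|Y_k-\frac{\operatorname{tr}Q^k}k\Big| .$$
For fixed $k$, closed walks with a repeated vertex contribute $O(1/n)$ to $\operatorname{tr}Q^k$. Pairs of distinct overlapping cycles contribute $O(1/n)$ to the variance of $Y_k$. Hence, by (9),
$$|\mathbf EY_k-\operatorname{tr}Q^k/k|\le Cr_0^k+o(1),\qquad\operatorname{Var}Y_k\le Cr_0^{2k}+o(1).$$
Since $Rr_0<1$, the claim follows.

By Schwarz's lemma, $f-g_\ell\to0$ on smaller discs in the double limit. When no heavy cycle is longer than $\ell$, the zeros of $g_\ell$ in $\{|z|<R\}$ are exactly the reciprocals of the points of $\Sigma$ of modulus above $1/R$. Apply (F1), and (F3) to $h(1/z)$. ∎

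### C.2 Proof of Theorem 4, part 1

We work on $\mathcal N$. By Theorem 3, whp $A$ has exactly one eigenvalue $\lambda$ within distance $3\delta/4$ of $\mu$, and $\lambda-\mu=o_{\mathbf P}(1)$. Let $\oint$ denote the integral over $|\zeta-\mu|=\delta/2$, divided by $2\pi i$. By (F2) and (8), uniformly on this contour,
$$\big|X\big[(\zeta-A)^{-1}-(\zeta-Q)^{-1}\big]Y\big|_p=O_{\mathbf P}(n^{-1/p}|X|_p|Y|_p). \tag{10}$$
By Lemma 7, $(\zeta-Q)^{-1}=\zeta^{-1}I+O(1/n)$ entrywise there. Integrating shows that $\varphi\psi^\top$ has entries $O(1/n)$. Since $|\psi|\ge|\varphi|=1$, both $\varphi$ and $\psi$ have entries $O(n^{-1/2})$.

Set $\Pi=\oint(\zeta-A)^{-1}d\zeta$ and $u=\Pi\varphi$. Take $X=g^*$ and $Y=\varphi$ in (10), and note that unit vectors have $p$-norm at most $n^{1/p-1/2}$. Integrating against $1$ and against $\zeta-\mu$ gives
$$\langle g,u-\varphi\rangle=O_{\mathbf P}(n^{1/p-1}),\qquad(\lambda-\mu)\langle\varphi,u\rangle=O_{\mathbf P}(n^{1/p-1}).$$
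Dividing by $\langle\varphi,u\rangle$ therefore changes none of the claims, and we keep $u=\Pi\varphi$ from now on.

Equip $\mathbb C^n$ with the norm $n^{1/2-1/p}|\cdot|_p$, and consider
$$V(z)=(1-z\mu)G(z)\varphi=\varphi+\sum_{t\ge1}z^tV_t,\qquad V_t=A^{t-1}(A-\mu)\varphi .$$
On the tree, $V_t(x)=\sum_aw_a\epsilon_a$, where $a$ runs over generation $t-1$ and $w_a$ is the weight of the path to $a$. Given the first $t-1$ generations, the $\epsilon_a$ are independent centered compound Poisson variables. Their variances are $[K(\varphi\odot\bar\varphi)](a)=O(1/n)$. By (1), (2) and (3), the norm of $V_t$ is at most $Cr^t+o_{\mathbf P}(1)$.

By (8), Lemma 6 applies with $\chi=f_0f$. Since $u=\oint V(1/\zeta)(\zeta-\mu)^{-1}d\zeta$, in the double limit
$$n^{1/2-1/p}\Big|u-\sum_{t\le\ell}\mu^{-t}V_t\Big|_p\to0,\qquad V_0=\varphi. \tag{11}$$
Thus whp $|u|_p\le Cn^{1/p-1/2}$, and so $|u-u^\tau|_1\le C\tau^{1-p}\sqrt n$. For large $\tau$ we get $|\langle\varphi,u^\tau\rangle|\ge1/2$, while $|u^\tau|\le\tau$. ∎

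It also follows that $|u^\tau|_1\ge c\sqrt n$. Hence whp
$$\text{at least }cn\text{ entries of }u\text{ have modulus at least }c/\sqrt n. \tag{12}$$

### C.3 Proof of Theorem 4, part 2

On the tree the $V_t(x)$ are orthogonal, with second moments $[K^t(\varphi\odot\bar\varphi)](x)$. The formula for $|u|^2$ follows from (1), (2) and (11).

For the fluctuations, put $\underline A=A-Q$. The resolvent identity gives
$$F(z):=\sqrt n\,(1-z\mu)^2\psi^\top(G-G_0)\varphi=\sum_{t\ge1}z^tF_t,$$
where $F_1=\sqrt n\,\psi^\top\underline A\varphi$ and $F_t=\sqrt n\,\psi^\top\underline AA^{t-2}\underline A\varphi$ for $t\ge2$.

Each $F_t$ is a sum of monomials indexed by walks, with coefficients $O(n^{-1/2})$. The joint cumulant of $k$ monomials vanishes unless the union of the walks is connected. It is then $O(n^{-e})$, where $e$ is the number of distinct edges, and the union has at most $e+1$ vertices. So the joint cumulants of order $k$ of the $F_t$ and their conjugates are $O(n^{1-k/2})$. Unions that are not trees contribute $O(n^{-k/2})$.

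On a tree every directed walk is a simple path, and its first and last factors are centered. Hence the means are $o(1)$. Two paths contribute to a covariance only if each contains the end edges of the other, that is, only if they coincide. Therefore
$$\mathbf EF_s\bar F_t=\mathbf 1_{s=t}\,n(\psi\odot\bar\psi)^\top K^t(\varphi\odot\bar\varphi)+o(1),$$
and likewise without conjugates. The vector $(F_t)_{t\le\ell}$ is asymptotically Gaussian, and $\mathbf E|F_t|^2\le Cr^{2t}+o(1)$ by (1).

By (8), Lemma 6 applies to $F$. So, up to an error vanishing in the double limit,
$$\sqrt n(\lambda-\mu)\,\psi^\top u=\oint\frac{\zeta F(1/\zeta)}{\zeta-\mu}d\zeta=\sum_{t\le\ell}\mu^{1-t}F_t .$$
By part 1, $\psi^\top u=1+o_{\mathbf P}(1)$. Take for $Z_n$ the last sum, with $\ell\to\infty$ slowly. ∎

## D The bulk reaches the threshold

We prove part 2 of Theorem 3. Since $\rho(K_0)=\rho(P)\ge1+c$, the infimum defining $\vartheta$ is attained at an exponent bounded away from 0. Along a subsequence, $\vartheta$ and $\vartheta_p$ therefore have a common positive limit $1/R_c$, for some fixed $p$. The upper bound follows from part 1, and (7) holds for every $R<R_c$.

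We discard the countably many $z$ for which $I-zM$ is singular for some possible value $M$ of $A$.

### D.1 Beyond the threshold, the resolvent is spread out

**Lemma 10.** Let $R_c<R_1<R_2$ and $\varepsilon>0$. There is $\eta>0$ such that, for large $n$ and all $R_1\le|z|\le R_2$, with probability at least $1-\varepsilon$ more than $\eta n^2$ entries of $G(z)$ have modulus above $\eta$.

*Proof.* Let $\mathcal F$ be the set of matrices for which this property fails. Let $v=G\mathbf 1$, and let $x_0,\dots,x_m$ be independent uniform vertices. By symmetry,
$$\mathbf P\big(|v(x_0)|>\max_{i\ge1}|v(x_i)|\big)\le1/m. \tag{13}$$
We bound the left side from below by a fixed multiple of $\mathbf P(A\in\mathcal F)$, up to small errors.

**Step 1: good neighbourhoods.** For a path, put $\omega(\gamma)=\min(1,R_1^{|\gamma|}|w(\gamma)|)^2$. Let $q$ minimize $\Lambda(q)=\log(R_1^q\rho(K_q))$ on $[0,2]$. Then $\Lambda(q)\ge c$, because $R_1>R_c$ and $\rho(P)\ge1+c$. Minimality gives $q\Lambda'(q)\le0\le(2-q)\Lambda'(q)$.

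Let $\Xi=\log(R_1^s|w|)$ along $s$ steps of the $q$-tilted walk. By Jensen's inequality and (5), the expected sum of $\omega$ over generation $s$ of $T_x$ satisfies
$$\Omega_x\ge ce^{s\Lambda(q)}\,\mathbf E\min(e^{-q\Xi},e^{(2-q)\Xi})\ge ce^{s\Lambda(q)}\,\mathbf Ee^{-2|\Xi-s\Lambda'(q)|}\ge ce^{cs-C\sqrt s}.$$
Fix $s=s_0$ such that $\Omega_x\ge2$ for all $x$.

Thin the tree as follows. The root is retained, and a retained vertex labelled $x$ retains each descendant $s_0$ levels below independently, with probability $2\omega/\Omega_x$. The offspring mean is 2 and the variance is bounded. So the number $N_j$ retained at depth $js_0$ satisfies $\mathbf EN_j=2^j$ and $\mathbf EN_j^2\le C4^j$. Since $\omega$ is supermultiplicative, its sum over generation $js_0$ is at least $\mathbf E[N_j\mid T_x]$. By Paley–Zygmund, this sum exceeds $2^{j-1}$ with probability bounded below independently of $j$.

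In the graph, reveal the rows of the vertices at distance less than $s$ from $x_0$. Let $T$ be the set of vertices reached and $\partial T$ its level $s$. Call $T$ *good* if the revealed edges form a tree, $|T|\le N$, and the sum of $\omega$ over the paths to $\partial T$ is at least $Y$. By the tree coupling, there is $c_1>0$ such that for every $Y$, suitable $s,N$ give $\mathbf P(T\text{ good})\ge c_1$.

**Step 2: the cavity.** Let $\tilde A$ be $A$ with the rows in $T$ set to zero. Let $\tilde G$ be its resolvent and $\tilde v=\tilde G\mathbf 1$. Conditionally on $T$ being good, this modification is invisible, so
$$\mathbf P(T\text{ good},\ \tilde A\in\mathcal F)\ge c_1\mathbf P(A\in\mathcal F)-o(1).$$
Given the exploration, the edge indicators $\xi_{a,b}$ with $a\in\partial T$ have their original law and are independent of $\tilde A$.

Let $\mathcal B$ be the following event. At most $N'$ edges leave $\partial T$, and $|\tilde G_{y,x}|\le\eta$ whenever $x\in T$ and $y$ is the endpoint of such an edge or one of $x_1,\dots,x_m$. Below, $C_*$ may depend on $m,s,N,N'$, but not on $\eta,n,z$.

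Given $T$, the law of $\tilde A$ has density at most $e^{2dN}$ with respect to that of $A$. Each $x$ lies in $T$ with probability at most $C_*/n$. Given $T$ and $\tilde A$, each $y$ is selected with probability at most $C_*/n$. By the definition of $\mathcal F$,
$$\mathbf P(T\text{ good},\ \tilde A\in\mathcal F,\ \mathcal B^c)\le Nd/N'+C_*\eta .$$

The equation $v=\mathbf 1+zAv$ gives
$$v=\tilde v+\sum_{x\in T}(v(x)-1)\tilde Ge_x,\qquad v(x_0)=S_0+\sum_{a\in\partial T,\,b}z^{s+1}w_aW_{a,b}\,\xi_{a,b}\,v(b).$$
Here $S_0$ is determined by the tree and $|S_0|\le C_*$. Similar expansions hold at every vertex of $T$. Put
$$c_{a,b}=z^{s+1}w_aW_{a,b}\tilde v(b),\qquad S=S_0+\sum c_{a,b}\xi_{a,b},\qquad M=\max|c_{a,b}|\xi_{a,b}.$$
On $\mathcal B$ these identities imply $\max_T|v|\le C_*(1+M+\eta\max_T|v|)$. For small $\eta$ we obtain
$$|v(x_0)-S|+\max_{i\ge1}|v(x_i)-\tilde v(x_i)|\le C_*\eta(1+M).$$
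Let $\theta=\max(1,|\tilde v(x_1)|,\dots,|\tilde v(x_m)|)$. On $\mathcal B$, the event in (13) thus follows from
$$|S|>\theta+C_*\eta(1+M). \tag{14}$$

**Step 3: anti-concentration.** Let $\beta<e^{-d}/2$. Whp at least $\beta n$ rows of $\tilde A$ vanish, and $\tilde v=1$ at these vertices. So, except with probability $m\beta+o(1)$, at least $\beta n$ entries of $\tilde v$ have modulus at least $\theta$. Condition on a good $T$ and on $\tilde A,x_1,\dots,x_m$ with this property. By (4),
$$\mathbf P(|S|\le2\theta)\le C/\sqrt{\beta Y},$$
where $C$ does not depend on $s$ or $N$. When $M\le\theta/\sqrt\eta$ and $\eta$ is small, $|S|>2\theta$ implies (14).

To treat $M>\theta/\sqrt\eta$, order the pairs $(a,b)$ by decreasing $|c_{a,b}|$ and condition on the first one that is present. This fixes $M$, and the later indicators keep their law. Put $\epsilon_0=1/(8Nd)$. Call a later pair *large* if $|c_{a,b}|\ge\epsilon_0M$.

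- Suppose the probabilities of the large pairs sum to at least $4C_0^2$. Then (4) gives $|S|>\epsilon_0M$ with probability at least $1/2$.
- Otherwise, no large pair is present with probability at least $e^{-8C_0^2}$. Independently, by Markov's inequality, the other later pairs contribute at most $M/4$ with probability at least $1/2$. For small $\eta$ we have $|S_0|\le M/4$, and then $|S|\ge M/2$.

In both cases $|S|>\epsilon_0M$ with probability at least $c_0=e^{-8C_0^2}/2$. For small $\eta$ this implies (14). Altogether, (14) has conditional probability at least $c_0-C/\sqrt{\beta Y}$.

**Step 4: conclusion.** If $C/\sqrt{\beta Y}\le c_0/2$, then (13) yields
$$\frac1m\ge\frac{c_0c_1}2\,\mathbf P(A\in\mathcal F)-m\beta-\frac{Nd}{N'}-C_*\eta-o(1).$$
Choose $m$, then $\beta$, then $Y$ (which fixes $s,N$), then $N'$, and finally $\eta$. ∎

### D.2 Continuation through a disc with few zeros

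Fix $z_*$ with $|z_*|=R_c$, a disc $D$ of center $z_*$ and radius $\delta_0<R_c$, and an integer $k$. Put $a=3^{-16}\delta_0/2$ and
$$z_0=(1-2a/R_c)z_*,\qquad R=R_c-a/2,\qquad U=\{|z-z_0|<3a,\ |z|>R_c+a/2\}.$$
The set $U$ is open and non-empty.

**Lemma 11.** Let $f_1,f_2\in\mathscr H(R,M)$ be polynomials of degree at most $n$, each with at most $k$ zeros in $D$, such that $\Vert f_1-f_2\Vert_R\le n^{-1/3}$. For large $n$, $|f_2/f_1-1|\le n^{-1/5}$ on $U$ outside a set of area $O(1/\log n)$, uniformly in $f_1,f_2$.

*Proof.* Let $\chi$ be the monic polynomial whose roots are the zeros of $f_1f_2$ in $D$. Then $H=\chi\,(f_2'/f_2-f_1'/f_1)$ is holomorphic in $D$. Writing the logarithmic derivatives as sums over zeros gives $|H|\le Cn$ on $|z-z_0|\le\delta_0/2$.

Some circle centered at $z_0$, with radius in $[a,5a/4]$, stays at distance $c$ from all the zeros. By (F2) and Cauchy's estimates, both $H$ and $f_2/f_1-1$ are $O(n^{-1/3})$ on it. The three circles theorem, with radii $a$, $3a$ and $3^{16}a$, gives
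$$|H|\le C(n^{-1/3})^{15/16}n^{1/16}=Cn^{-1/4}\qquad\text{on }|z-z_0|\le3a .$$
Fix $z_1$ on the small circle. For all $z\in U$ outside a set of area $O(1/\log n)$, the segment $[z_1,z]$ stays at distance $1/\log n$ from the roots of $\chi$. Along it, $\log(f_2/f_1)$ varies by at most $Cn^{-1/4}(\log n)^{2k}$. ∎

### D.3 Planting stars

Let $\mathcal E$ be the set of matrices $M$ such that $\det(I-zM)$ has at most $k$ zeros in $D$. It remains to show that $\mathbf P(A\in\mathcal E)\to0$.

Fix $\varepsilon>0$ and an integer $m$, and take $\eta$ from Lemma 10 for an annulus containing $U$. Let $x$ be a uniform vertex, and let $B$ be $A$ with row and column $x$ set to zero. Add each edge $(y,x)$, $y\ne x$, with probability $N_0/n$, and call $b$ the resulting column. For each $i\le m$, independently, form $A^{(i)}$ by further adding each edge $(x,y)$, $y\neq x$, with probability $N^{2i}/n$. Call $a_i^\top$ the resulting row.

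The matrices $B$ and $A^{(i)}$ are invisible modifications of $A$. Write $f_B,G_B,f^{(i)}$ for their determinants and resolvent. Schur's formula reads
$$f^{(i)}=f_BX_i,\qquad X_i=1-z^2a_i^\top G_Bb .$$
Let $z$ be uniform in $U$ and independent of everything else.

**Few zeros force equal determinants.** By (7), only $O_{\mathbf P}(n^{9/5})$ pairs $(y,y')$ satisfy $\Vert f_B(G_B)_{y,y'}\Vert_R>n^{-2/5}$. Whp the stars select none of them. So whp $\Vert f^{(i)}-f^{(j)}\Vert_R\le n^{-1/3}$, and $\Vert f^{(i)}\Vert_R$ is tight. By Lemma 11,
$$\mathbf P\big(A^{(i)},A^{(j)}\in\mathcal E,\ |X_j/X_i-1|>n^{-1/5}\big)\to0. \tag{15}$$

**A spread-out resolvent forces different determinants.** By Lemma 10, with probability at least $1-\varepsilon-o(1)$, at least $\eta n/2$ rows of $G_B(z)$ each contain $\eta n/2$ entries of modulus above $\eta$. Put $g=G_Bb$. For each such row $y$, (4) gives $\mathbf P(|g(y)|\le\eta)\le C/\sqrt{N_0\eta}$.

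Let $\mathcal G$ be the event that at least $\eta n/4$ entries of $g$ have modulus above $\eta$. By Markov's inequality, $\mathbf P(\mathcal G)\ge1-2\varepsilon-o(1)$ for large $N_0$.

Condition on $z,x,B,b$ realizing $\mathcal G$, and let $i<j$. Let $\theta$ be the $\lceil nN^{-2i-1}\rceil$-th largest modulus of an entry of $g$. For large $N$ we have $\theta>\eta$.

- Except with probability $1/N+o(1)$, the row $a_i$ selects at most $\log n$ entries of $g$, all of modulus at most $\theta$. Then $|X_i|\le1+C\theta\log n$.
- Given $a_i$, (4) shows that $|X_j-X_i|>\theta$ except with probability $C/\sqrt N$.

When both hold, $|X_j/X_i-1|\ge c/\log n$. With (15), this gives
$$\mathbf P(\mathcal G,\ A^{(i)}\in\mathcal E,\ A^{(j)}\in\mathcal E)\le C/\sqrt N+o(1).$$
Bonferroni's inequality for the events $\mathcal G\cap\{A^{(i)}\in\mathcal E\}$ now yields
$$1\ge m\big(\mathbf P(A\in\mathcal E)-2\varepsilon\big)-Cm^2/\sqrt N-o(1).$$
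Let $n$, then $N$, then $m$ tend to infinity, and finally let $\varepsilon\to0$. This completes the proof of Theorem 3. ∎

## E The localized regime

We prove part 3 of Theorem 4. The function $\Lambda(q)=\log\rho(K_q)-q\log|\mu|$ is convex and uniformly Lipschitz, with $\Lambda(p)\le-c$ and $\Lambda(2)\ge0$. So it has a unique zero $\alpha$ in $(p,2]$. Moreover $\alpha-p\ge c$ and $\nu:=\Lambda'(\alpha)\in[c,C]$. We may assume that $\mu$ and $\alpha$ converge.

### E.1 Upper bounds

For every fixed $q\in(p,\lim\alpha)$, convexity gives $\limsup\vartheta_q<\lim|\mu|$. Part 1 thus applies with $q$ and a smaller $\delta$. On $\mathcal N$,
$$|\lambda-\mu|=O_{\mathbf P}(n^{1/q-1}),\qquad|u|_\infty\le|u|\le|u|_q=O_{\mathbf P}(n^{1/q-1/2}). \tag{16}$$

### E.2 A heavy path is invisible

Fix $0<\beta<1/\lim\alpha$, and let $t=\lfloor\beta\log n/\nu\rfloor$. Run the $\alpha$-tilted walk $\gamma=(x_0,\dots,x_t)$ from a uniform vertex, independently of $A$. Set $\omega_{i,j}=w(x_i,\dots,x_j)/\mu^{j-i}$. Condition the walk on being simple and on
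$$\big|\log|\omega_{i,j}|-\nu(j-i)\big|\le(\log n)^{2/3}\qquad\text{for all }i\le j .$$
By (5), this event has probability $1-o(1)$. On it, $|\omega_{i,j}|\le n^{\beta+o(1)}$ for all $i\le j$, and $|\omega_{0,t}|=n^{\beta+o(1)}$.

Add the edges of $\gamma$ to the graph. For each $y\notin\gamma$, also add $(y,x_0)$ and $(x_t,y)$ according to independent indicators $\xi_y,\xi'_y$ of mean $N/n$. Call the resulting matrix $A'$.

**Lemma 12.** This modification is invisible.

*Proof.* Use (6) with $\mathsf h=\gamma$. When $\gamma,\gamma'$ are vertex-disjoint, which happens whp, the product is $1+O(1/n)$. It is always at most $C\prod_{e\in\gamma\cap\gamma'}P_e^{-1}$. It remains to bound the contribution of pairs with a common edge.

The common edges form $k\ge1$ vertex-disjoint segments. There are at most $t^{3k}$ choices for their positions in the two paths. Fix $\gamma$. Given its past, the unconditioned walk $\gamma'$ follows the segment $(x_i,\dots,x_j)$ at a prescribed position with probability at most $(C/n)|\omega_{i,j}|^\alpha\prod P_e$, the product running over the segment. The contribution is therefore at most
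$$C\sum_{k\ge1}\big(t^3n^{\alpha\beta-1+o(1)}\big)^k=o(1).\qquad∎$$

### E.3 Its effect on the eigenpair

Suppose that $A'\in\mathcal N$. Then $A\in\mathcal N$ too, since every cycle of $A$ is a cycle of $A'$. By Lemma 12, part 1 applies to both matrices. Let $\lambda',u'$ be the eigenpair of $A'$ near $\mu$.

Whp the added edges are new and form a tree, on a vertex set $T$ of size $O(\log n)$. Write $A'=A+E$, and write $\Pi=u\,l^\top$ for the spectral projection of $A$. Then $l=\Pi^\top\psi/(\psi^\top u)$, so (12) also holds for $l$, by transposition.

The reduced resolvent $\mathcal R(\zeta)=(\zeta-A)^{-1}(I-\Pi)$ is holomorphic inside the contour, and equals $\oint(\zeta'-A)^{-1}(\zeta'-\zeta)^{-1}d\zeta'$ there. Since $T$ is independent of $A$, we may use (10) with the matrices that select the coordinates in $T$. Whp this gives
$$\big|\mathcal R(\lambda')_{T,T}-I/\lambda'\big|_\infty\le n^{-1/p+o(1)},\qquad|u_T|_\infty+|l_T|_\infty+|(\varphi^*\mathcal R(\lambda'))_T|_\infty\le n^{-1/2+o(1)} .$$

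The non-zero entries of $(I-E/\mu)^{-1}$ are normalized path weights, of modulus at most $n^{\beta+o(1)}$. Replacing $\mu$ by $\lambda'$ multiplies each of them by $1+O(n^{-c})$. Since $\beta<1/p$, a Neumann series gives, on $T$,
$$\big(I-\mathcal R(\lambda')_{T,T}E\big)^{-1}=(I-E/\mu)^{-1}+O(n^{\beta-c}).$$

The equation $(\lambda'-A)u'=Eu'$ implies $u'=\Pi u'+\mathcal R(\lambda')Eu'$. If $\Pi u'$ were zero, the invertibility just proved would give $u'_T=0$, and then $u'=0$. So we can normalize $u'$ by $\Pi u'=u$, that is, $l^\top u'=1$. With $\hat u=(I-E/\mu)^{-1}u$, we obtain
$$u'_T=\hat u_T+O(n^{\beta-1/2-c}),\qquad\langle\varphi,u'\rangle=1+o_{\mathbf P}(1),$$
$$\lambda'-\lambda=l^\top Eu'=l^\top E\hat u+O(n^{\beta-1-c}).$$

It remains to exclude cancellations. We have
$$\hat u(x_0)=\sum_{j=0}^t\omega_{0,j}u(x_j)+\frac{\omega_{0,t}}\mu\sum_y\xi'_yW_{x_t,y}u(y),$$
$$l^\top E\hat u=\hat u(x_0)\sum_y\xi_yW_{y,x_0}l(y)+(\text{terms not involving }\xi).$$
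Apply (4) and (12), first to $\xi'$ and then to $\xi$. Except with probability $C/\sqrt N+o(1)$, we get $|\hat u(x_0)|\ge|\omega_{0,t}|/\sqrt n$ and $|l^\top E\hat u|\ge|\omega_{0,t}|/n$. With the upper bounds above, this gives
$$|u'|_\infty\ge n^{\beta-1/2-o(1)},\qquad|\lambda'-\lambda|=n^{\beta-1+o(1)}. \tag{17}$$

### E.4 Conclusion

By Lemma 12, the first estimate in (17) transfers to $A$. Let $N\to\infty$ and $\beta\uparrow1/\lim\alpha$, and compare with (16). On $\mathcal N$, both $|u|_\infty$ and $|u|$ equal $n^{1/\alpha-1/2+o_{\mathbf P}(1)}$. This proves the two eigenvector exponents.

The squared norm of $u$ outside its $k$ largest entries is at most $k^{1-2/q}|u|_q^2$. When $\lim\alpha<2$, taking $k=n^\varepsilon$ and $q$ close to $\lim\alpha$ proves localization.

For the eigenvalue, let $a_n$ be any deterministic sequence, and fix $0<\beta_0<\beta_1<\dots<\beta_m<1/\lim\alpha$. From the same $A$, build $A'_1,\dots,A'_m$ with the exponents $\beta_1,\dots,\beta_m$. By (17), except with probability $Cm/\sqrt N+o(1)$, at most one of them can both lie in $\mathcal N$ and have its outlier within distance $n^{\beta_0-1}$ of $a_n$. Each has the law of $A$ up to $o(1)$, so
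$$\mathbf P\big(\mathcal N,\ |\lambda-a_n|\le n^{\beta_0-1}\big)\le\frac1m+\frac{Cm}{\sqrt N}+o(1).$$
Let $n$, then $N$, then $m$ tend to infinity. Together with (16), this completes the proof of Theorem 4. ∎
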